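# Differences of bounded sequential and asynchronous projection iterations converge in dimension three but need not in dimension four

Claude

*Autonomous unpublished manuscript*

**Summary.** We compare two runs of the relaxed projection method which start from different points and visit finitely many closed convex sets in the same order, with the same parameters. The sets need not intersect and the order is arbitrary. For relaxation parameters in $[0,2-\varepsilon]$ we prove that the difference of two bounded runs in $\mathbb R^3$ converges. In the plane boundedness is not needed. Both results extend to an asynchronous scheme with bounded delays and finitely many averaging weights. In $\mathbb R^4$ the conclusion fails for unrelaxed projections onto three compact convex sets, each of which is used at least once in every eight steps.

*Mathematics Subject Classification (2020):* 47H09, 52A15, 65F10, 90C25

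## 1 Introduction

Let $P_1,\dots,P_n$ be the projections onto nonempty closed convex sets $C_1,\dots,C_n$ in the Euclidean space $\mathbb R^k$, and consider the iteration

$$(1.1)\qquad x_i=(1-\omega_i)x_{i-1}+\omega_iP_{j_i}(x_{i-1}),\qquad i=1,2,\dots$$

Elsner, Koltracht and Neumann [4] showed that an iteration drawn from a finite pool of paracontracting operators converges exactly when the operators used infinitely often have a common fixed point. Thus for inconsistent constraints one cannot in general expect $\{x_i\}$ to converge. One may still hope that the choice of $x_0$ eventually affects the run only through a fixed translation. If $\{y_i\}$ is a second run with the same $j_i$ and $\omega_i$, we ask:

$$(1.2)\qquad \text{does } x_i-y_i \text{ converge?}$$

The question arises from comparing Definitions 1 and 2 of [4]. For $0<\omega<2$ a relaxed projection $T$ is *strictly nonexpansive*: either $\|T(x)-T(y)\|<\|x-y\|$ or $T(x)-T(y)=x-y$. So $T$ acts on differences as a paracontraction acts on points, and the difference $0$ is always fixed.

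The answer is yes in three classical situations.

- The sets intersect and finitely many parameters in $(0,2)$ are used. Then both runs converge by [4, Theorem 1].
- The sets are affine, with parameters as before. Then the same theorem applies to the difference itself; see also Güntürk and Thao [7].
- The order is cyclic, $\omega_i=1$, and one set is bounded. Then the runs approach cycles which are translates of one another (Gubin, Polyak and Raik [6]).

Bauschke, Dao and Moursi [1] raised the corresponding question for the powers of a single nonexpansive operator, and settled it in several cases, including averaged operators on the line. For independent, identically distributed indices, Hermer, Luke and Sturm [8] proved convergence in distribution when an invariant measure exists. For inconsistent problems and an arbitrary order, the general results known to us concern boundedness (Meshulam [10], Bauschke and Tung [2], Reem and Censor [12]). We have not found (1.2) considered in that setting.

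The answer turns out to depend on the dimension. In Sect. 2 we describe the asynchronous scheme, which contains (1.1), and prove the facts that hold in all dimensions. We also show that strict nonexpansiveness alone does not suffice, even in the plane. In Sect. 3 we prove a lemma on parallel segments in convex surfaces in $\mathbb R^3$.

Section 4 contains the positive results, for $0\le\omega_i\le2-\varepsilon$ and any order. The answer to (1.2) is yes for bounded runs in $\mathbb R^3$ (Theorem 1) and for all runs in $\mathbb R^2$ (Theorem 2). No smoothness or regularity of the sets is assumed. In Sect. 5 we show that Theorem 1 fails in every dimension $k\ge4$ (Theorem 3). The case of unbounded runs in $\mathbb R^3$ is left open.

## 2 Runs and their offsets

Fix an integer $\tau\ge0$, a finite set $\mathcal A\subset[0,1)$ and $\varepsilon\in(0,1]$. A *schedule* is a sequence $\{j_i,\omega_i,\alpha_i,r_i\}_{i=1}^\infty$ such that

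$$(2.1)\qquad\begin{array}{l}\text{(a) } 1\le j_i\le n,\quad 0\le\omega_i\le2-\varepsilon,\\ \text{(b) } \alpha_i\in\mathcal A,\quad 1\le r_i\le\tau+1,\\ \text{(c) } r_i=1 \text{ whenever } \alpha_i=0.\end{array}$$

Put $V_j=I-P_j$ and $T_i=I-\omega_iV_{j_i}$.

**Definition 1.** A *run* is a sequence $\{x_i\}_{i\ge-\tau}$ with arbitrary $x_{-\tau},\dots,x_0$ and

$$(2.2)\qquad x_i=\alpha_ix_{i-1}+(1-\alpha_i)T_i(x_{i-r_i}),\qquad i\ge1.$$

The *offsets* of two runs $\{x_i\}$, $\{y_i\}$ with the same schedule are the vectors $d_i=x_i-y_i$.

This is the asynchronous scheme of [4, Sect. 3] for relaxed projections, without any requirement on how often an index occurs. For $\tau=0$ and $\mathcal A=\{0\}$ it reduces to (1.1).

The first lemma uses the maximum over a window of iterates, as in the proof of [4, Theorem 2].

**Lemma 1.** *Let $\alpha_i,r_i$ satisfy* (b) *and* (c).

(i) *Suppose that the real sequence $\{u_i\}_{i\ge-\tau}$ is bounded below and that*
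$$u_i\le\alpha_iu_{i-1}+(1-\alpha_i)u_{i-r_i}-g_i,\qquad g_i\ge0,\quad i\ge1.$$
*Then $\{u_i\}$ converges and $\sum g_i<\infty$.*

(ii) *A bounded real sequence satisfying $u_i=\alpha_iu_{i-1}+(1-\alpha_i)u_{i-r_i}$ for all $i\in\mathbb Z$ is constant.*

*Proof.* Let $a$ be the least positive element of $\mathcal A\cup\{1\}$. The numbers $M_i=\max(u_{i-\tau},\dots,u_i)$ are nonincreasing. For $s>i$ we have
$$M_{i-1}-u_s\ge a(M_{i-1}-u_{s-1}),$$
where (c) is used if $\alpha_s=0$. Applying this for $s=i+1,\dots,i+\tau$ gives

$$(2.3)\qquad g_i\le M_{i-1}-u_i\le a^{-\tau}(M_{i-1}-M_{i+\tau}).$$

Since $\{M_i\}$ converges, the right side is summable, and (i) follows.

In case (ii), $M_i\to\sup u$ as $i\to-\infty$, so (2.3) gives $u_i\to\sup u$ as $i\to-\infty$. The same argument for $-u$ gives $u_i\to\inf u$. Hence $\sup u=\inf u$. $\square$

Define $\ell_j(x,y)=\langle x-y,V_jx-V_jy\rangle$. Then

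$$(2.4)\qquad \ell_j(x,y)=\|V_jx-V_jy\|^2+\langle P_jx-P_jy,V_jx\rangle+\langle P_jy-P_jx,V_jy\rangle .$$

All three terms are nonnegative, because $V_jx$ is an outer normal to $C_j$ at $P_jx$. For two given runs we write $\lambda_i=\ell_{j_i}(x_{i-r_i},y_{i-r_i})$.

**Lemma 2.** *For any two runs with the same schedule, $\{\|d_i\|\}$ converges, and*

$$(2.5)\qquad \sum_{i=1}^\infty\omega_i\lambda_i<\infty,\qquad d_i-d_{i-1}\to0 .$$

*The accumulation points of $\{d_i\}$ form a nonempty compact connected subset $D$ of a sphere about the origin (possibly of radius zero).*

*Proof.* Let $e_i=T_i(x_{i-r_i})-T_i(y_{i-r_i})$. By (2.4),
$$\|e_i\|^2\le\|d_{i-r_i}\|^2-\omega_i(2-\omega_i)\lambda_i .$$
Also
$$\|d_i\|^2=\alpha_i\|d_{i-1}\|^2+(1-\alpha_i)\|e_i\|^2-\alpha_i(1-\alpha_i)\|e_i-d_{i-1}\|^2 .$$
So Lemma 1(i) applies to $u_i=\|d_i\|^2$ with
$$g_i=(1-\alpha_i)\big(\varepsilon\omega_i\lambda_i+\alpha_i\|e_i-d_{i-1}\|^2\big).$$
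As $\mathcal A$ is finite, this gives the convergence of $\|d_i\|$ and of the series.

Along the indices with $\alpha_i>0$ we obtain $d_i-d_{i-1}=(1-\alpha_i)(e_i-d_{i-1})\to0$. If $\alpha_i=0$, then $r_i=1$ and $\|d_i-d_{i-1}\|^2\le\omega_i^2\lambda_i$, which also tends to zero. Finally, by Ostrowski's theorem a bounded sequence in $\mathbb R^k$ whose increments tend to zero has a compact connected set of accumulation points [1, Corollary 2.7]. $\square$

In particular, if one run of a schedule is bounded, then all are. The remaining issue is whether $d_i$ can keep turning. It is well known that turns of size $1/m$ have an infinite sum while costing only a summable amount of length (compare [1, Example 2.10]). A finite strictly nonexpansive pool can produce such turns.

*Example 1.* In $\mathbb R^2$ let $S_1,S_2,S_3$ be the translations by $(1,0)$, $(0,1)$ and $-(\sqrt2,\sqrt3)$. Let $S_4=I-P$, where $P$ is the projection onto the unit disc. These operators are strictly nonexpansive; for $S_4$ this follows from (2.4).

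The translations can bring any $y$ with $\|y\|\le3$ arbitrarily close to any $z$ with $\|z\|\le3$ without leaving a fixed ball. Indeed, apply $S_3$ six times, and then $S_1,S_2$ until the point lies in $z+[-\frac12,\frac12)^2$. After that, repeatedly apply $S_3$ once and return to this square by $S_1,S_2$. By Kronecker's theorem the return points are dense in the square. None of these steps changes the offset $d=x-y$.

Now suppose that $0<\|d\|\le1$, that $2<\|y\|<3$, and that the polar angle of $y$ exceeds that of $d$ by a small $\delta>0$. Applying $S_4$ to both points does not decrease the component of $d$ along $y$. It multiplies the orthogonal component by $1-1/\|x\|\in(0,\frac34)$. Hence, for $\delta$ below some $\delta_0$, the offset turns counterclockwise by an angle between $\delta/5$ and $\delta$, and its length is multiplied by a factor in $[\cos\delta,1]$.

At the $m$th use of $S_4$ arrange that $\delta_0/(2m)<\delta<\delta_0/m$. Both sequences are bounded, while their difference stays away from zero and winds around it infinitely often.

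## 3 Parallel segments on convex surfaces

For a unit vector $\nu$ and a closed convex set $C$, let $F(C,\nu)$ be the set of points of $C$ at which $\langle\cdot,\nu\rangle$ attains its maximum over $C$.

**Definition 2.** For $d\ne0$, let $N(d)$ be the set of unit vectors $\nu$ such that, for some $j$, the face $F(C_j,\nu)$ contains a nondegenerate segment parallel to $d$. We call $d$ *exceptional* if $N(d)$ contains two linearly independent vectors.

Every element of $N(d)$ is orthogonal to $d$. The relevance of $N(d)$ is seen from (2.4):

$$(3.1)\qquad \ell_j(x,x-d)=0,\quad V_jx\ne0\quad\Longrightarrow\quad V_jx/\|V_jx\|\in N(d).$$

Indeed, the vanishing of the first term in (2.4) gives $P_j(x-d)=P_jx-d$. The vanishing of the second puts this point in the same face as $P_jx$.

The directions of segments on convex surfaces were studied by McMinn [9], Besicovitch [3], Ewald, Larman and Rogers [5], and Pavlica and Zajíček [11]. The idea of covering these directions by countably many Lipschitz curves comes from that work. In $\mathbb R^3$ the directions can fill an arc, as they do for a circular cone, so their smallness alone does not stop an offset from turning. We therefore keep track of the supporting plane as well. Below, $\mathcal H^1$ is one-dimensional Hausdorff measure.

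**Lemma 3.** *For compact convex sets $C_1,\dots,C_n\subset\mathbb R^3$, the exceptional unit vectors form a set of $\mathcal H^1$-measure zero.*

*Proof.* A *framed curve* consists of a Lipschitz map $\gamma:\mathbb R\to\mathbb R^2$, a set $S\subset\mathbb R$, and unit vectors $u(\sigma)$, $\sigma\in S$, such that $\langle\gamma'(\sigma),u(\sigma)\rangle=0$ for almost all $\sigma\in S$. We say that it *carries* the pairs $(\gamma(\sigma),u(\sigma))$, $\sigma\in S$.

*Step 1. If $A,B\subset\mathbb R^2$ are nonempty, compact and convex, then countably many framed curves carry all pairs $(q-p,u)$ with $p\in F(A,u)$ and $q\in F(B,u)$.*

Adding the unit disc to both sets does not change these pairs. So we may assume that $\partial A$ and $\partial B$ are closed $C^1$ curves. Let $p(s)$ and $q(t)$ be their periodic counterclockwise parametrizations by arc length. The angles $\varphi(s)$ and $\psi(t)$ of the outer normals are continuous nondecreasing maps of $\mathbb R$ onto $\mathbb R$. Write $u_\theta=(\cos\theta,\sin\theta)$.

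For all but countably many $\theta$, the equations $\varphi(s)=\theta$ and $\psi(t)=\theta$ have unique solutions $s_\theta,t_\theta$. The faces with normal $u_\theta$ are then the points $p(s_\theta)$ and $q(t_\theta)$. Both solutions increase with $\theta$, so both are 1-Lipschitz functions of $\sigma=s_\theta+t_\theta$ on the set $S$ of such sums. Extend them to Lipschitz functions $s(\sigma),t(\sigma)$ on $\mathbb R$, and put
$$\gamma(\sigma)=q(t(\sigma))-p(s(\sigma)),\qquad u(s_\theta+t_\theta)=u_\theta .$$
Since $p'(s_\theta)$ and $q'(t_\theta)$ are orthogonal to $u_\theta$, the chain rule shows that this is a framed curve.

For each of the remaining $\theta$, the set $F(B,u_\theta)-F(A,u_\theta)$ lies in a line orthogonal to $u_\theta$. That line, with the constant vector $u_\theta$, is a framed curve.

*Step 2. Given countably many framed curves, the points $z$ for which they carry two pairs $(z,u)$, $(z,\tilde u)$ with $u,\tilde u$ linearly independent form an $\mathcal H^1$-null set.*

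For each curve discard the images of those $\sigma\in S$ at which $\gamma'$ does not exist, or vanishes, or is not orthogonal to $u(\sigma)$. The discarded points form a null set, since $\mathcal H^1(\gamma(Z))\le\int_Z\|\gamma'\|$ for measurable $Z$.

Any other point $z$ of the stated kind satisfies $z=\gamma(\sigma)=\tilde\gamma(\tilde\sigma)$ for two of the curves, possibly the same one, with $\gamma'(\sigma)$ and $\tilde\gamma'(\tilde\sigma)$ linearly independent. The map $(s,t)\mapsto\gamma(s)-\tilde\gamma(t)$ then has an invertible derivative at its zero $(\sigma,\tilde\sigma)$. This zero is therefore isolated, and there are only countably many isolated zeros.

*Step 3.* Let $d=(z,1)$ with $z\in\mathbb R^2$, and suppose that $F(C_j,\nu)$ contains a nondegenerate segment parallel to $d$. Since $\nu\perp d$, the vector $\nu$ is a positive multiple of $(u,-\langle u,z\rangle)$ for a unit vector $u\in\mathbb R^2$.

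The segment contains points $(p,a)$ and $(q,b)$ with rational $a<b$. Let $A$ and $B$ be the sections of $C_j$ at the heights $a$ and $b$. Then
$$p\in F(A,u),\qquad q\in F(B,u),\qquad z=\frac{q-p}{b-a}.$$
There are countably many triples $(j,a,b)$. By Step 1 and rescaling, countably many framed curves carry all pairs $(z,u)$ obtained in this way.

For a fixed $z$, independent vectors $\nu$ give independent vectors $u$. By Step 2, the set of $z$ for which $(z,1)$ is exceptional is null. The maps $z\mapsto\pm(z,1)/\|(z,1)\|$ are Lipschitz, so the lemma holds for unit vectors with nonzero third coordinate. Permuting the coordinates completes the proof. $\square$

## 4 Main results

The proof of [4, Theorem 1] confines a run to a neighborhood of one of its accumulation points. We shall confine a pair of runs to a neighborhood of two parallel lines, along which the runs may continue to move. For this purpose we replace the $C_j$ by sets whose projections preserve both lines. The next lemma, valid in every dimension, bounds the resulting error by a quantity which (2.5) makes summable.

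**Lemma 4.** *Let $C_1,\dots,C_n$ be compact. Let $d\ne0$, and let $\nu\perp d$ be a unit vector with $N(d)\subset\{\nu,-\nu\}$. Let $L$ be a line parallel to $\nu$, and let $\rho>0$. Then there are constants $\eta,M>0$ and closed convex sets $C_j^*\supset C_j$, with projections $I-V_j^*$, such that for every $j$:*

(i) *$V_j^*(z)=V_j^*(z-d)\in\mathbb R\nu$ for all $z\in L$.*

(ii) *If $\|x\|\le\rho$, and if $\|x-z\|\le\eta$ and $\|y-(z-d)\|\le\eta$ for some $z\in L$, then*

$$(4.1)\qquad \|V_jx-V_j^*x\|\le M\ell_j(x,y),\qquad \|V_jy-V_j^*y\|\le M\ell_j(x,y).$$

*Proof.* It suffices to treat one set, so we omit the index $j$. Let $E$ be the set of those $e\in\{\nu,-\nu\}$ for which both $L$ and $L-d$ meet $F(C,e)$. Define

$$C^*=\begin{cases}C&\text{if }E=\{\nu,-\nu\},\\ \{c-te:\ c\in C,\ t\ge0\}&\text{if }E=\{e\},\\ \mathbb R^k&\text{if }E=\emptyset.\end{cases}$$

Let $H$ be the intersection of the supporting halfspaces of $C$ with outer normals in $E$, with $H=\mathbb R^k$ if $E=\emptyset$. Then $C^*\subset H$, and the two sets have the same intersection with each of the lines $L$ and $L-d$. The projection onto $H$ moves points parallel to $\nu$. On these two lines it therefore takes values in $C^*$ and coincides with the projection onto $C^*$. Since $H$ is invariant under translation by $d$, (i) follows.

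Suppose that no constants give the first inequality in (4.1). After passing to a subsequence, we obtain $x_m\to x\in L$ and $y_m\to y=x-d$ with

$$(4.2)\qquad \|Vx_m-V^*x_m\|>m\,\ell(x_m,y_m).$$

As $C\subset C^*$, we have $\|V^*x_m\|\le\|Vx_m\|$. Hence $2\|Vx_m\|>m\,\ell(x_m,y_m)$. In particular $Vx_m\neq0$ and $\ell(x_m,y_m)\to0$. By (2.4), $Vx=Vy$, and so $Px-Py=d$.

We may assume that $e_m=Vx_m/\|Vx_m\|$ converges to a unit vector $e$. Then $Px\in F(C,e)$ and $Vx=\|Vx\|e$. Using (2.4) again,
$$0\le\langle Px_m-Py_m,e_m\rangle\le\frac{\ell(x_m,y_m)}{\|Vx_m\|}<\frac2m .$$
Thus $Py\in F(C,e)$ as well. It follows that $e\in N(d)$, so $e=\pm\nu$. Consequently $Px=x-Vx\in L$ and $Py\in L-d$, which means that $e\in E$.

For large $m$ we have $\langle e_m,e\rangle>0$. In each of the first two cases in the definition of $C^*$, the vector $e_m$ is then an outer normal to $C^*$ at $Px_m$. Hence $V^*x_m=Vx_m$, contradicting (4.2).

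The second inequality in (4.1) is proved in the same way, with the two points and the two lines interchanged. $\square$

**Theorem 1.** *Let $C_1,\dots,C_n$ be nonempty closed convex sets in $\mathbb R^k$, $k\le3$. Let $\{x_i\}$ and $\{y_i\}$ be runs of* (2.2) *with the same schedule satisfying* (2.1). *If one of them is bounded, then $\lim_{i\to\infty}(x_i-y_i)$ exists.*

*Proof.* We may take $k=3$. By Lemma 2 both runs lie in a ball of some radius $\rho$ about the origin. Intersect each $C_j$ with a closed ball containing all the points $P_jx_i$ and $P_jy_i$. This does not change the runs, so we may assume that the sets are compact.

Suppose that $\{d_i\}$ does not converge. Then the connected set $D$ of Lemma 2 has more than one point. It therefore lies on a sphere of positive radius and satisfies $\mathcal H^1(D)>0$. By Lemma 3 it contains a vector $d$ which is not exceptional. Choose a unit vector $\nu\perp d$ with $N(d)\subset\{\nu,-\nu\}$. We shall prove that $d_i\to d$, which is a contradiction.

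We first find the line $L$. Choose $i_m\to\infty$ with $d_{i_m}\to d$. By a diagonal argument we may assume that, for every $t\in\mathbb Z$, the vectors $x_{i_m+t}$ and the schedule entries with index $i_m+t$ converge. Denote the limits by $\bar x_t,\bar\jmath_t,\bar\omega_t,\bar\alpha_t,\bar r_t$.

The bounded two-sided sequence $\{\bar x_t\}$ satisfies (2.2) with the limit schedule, and this schedule satisfies (2.1). By (2.5), $y_{i_m+t}\to\bar x_t-d$ and
$$\bar\omega_t\,\ell_{\bar\jmath_t}(\bar x_{t-\bar r_t},\bar x_{t-\bar r_t}-d)=0 .$$
By (3.1), each vector $\bar\omega_tV_{\bar\jmath_t}(\bar x_{t-\bar r_t})$ is a multiple of $\nu$. So Lemma 1(ii) applies to $\langle\bar x_t,w\rangle$ for every $w\perp\nu$. Hence all $\bar x_t$ lie on one line $L$ parallel to $\nu$.

Take $C_j^*,\eta,M$ from Lemma 4, and let $0<\delta\le\eta/2$. Choose $p=i_m$ so large that
$$\|x_{p+t}-\bar x_t\|\le\delta,\qquad\|y_{p+t}-(\bar x_t-d)\|\le\delta\qquad(-\tau\le t\le0),$$
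and

$$(4.3)\qquad M\sum_{i>p}\omega_i\lambda_i\le\delta .$$

The operators $T_i^*=I-\omega_iV_{j_i}^*$ are nonexpansive. Define $z_{p+t}=\bar x_t$ for $-\tau\le t\le0$, and
$$z_i=\alpha_iz_{i-1}+(1-\alpha_i)T_i^*(z_{i-r_i}),\qquad i>p .$$
By Lemma 4(i), every $z_i$ lies on $L$, and $\{z_i-d\}$ satisfies the same recursion. Put
$$\Delta_i=\max_{p-\tau\le s\le i}\max\big(\|x_s-z_s\|,\ \|y_s-(z_s-d)\|\big).$$

Suppose that $i>p$ and $\Delta_{i-1}\le\eta$. Then Lemma 4(ii) applies to $x_{i-r_i}$ and $y_{i-r_i}$, and gives
$$\|T_i(x_{i-r_i})-T_i^*(z_{i-r_i})\|\le M\omega_i\lambda_i+\|x_{i-r_i}-z_{i-r_i}\| .$$
The same estimate holds for $y_{i-r_i}$ and $z_{i-r_i}-d$. Therefore
$$\Delta_i\le\Delta_{i-1}+M\omega_i\lambda_i .$$
Since $\Delta_p\le\delta$, induction and (4.3) give $\Delta_i\le2\delta\le\eta$ for all $i\ge p$. Thus $\|d_i-d\|\le4\delta$ for all $i\ge p$. As $\delta$ can be taken arbitrarily small, $d_i\to d$. $\square$

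**Corollary 1.** *If $C_1,\dots,C_n\subset\mathbb R^3$ are nonempty, compact and convex, then the offsets of any two runs with the same schedule converge.*

*Proof.* Let the sets lie in the ball of radius $R$ about the origin. Choose $\rho\ge2R/\varepsilon$ at least as large as the norms of the starting vectors. If $\|x\|\le\rho$, then $\|T_i(x)\|\le|1-\omega_i|\rho+\omega_iR\le\rho$. So the runs are bounded. $\square$

In the plane one can do without the comparison sets, and this removes the boundedness assumption.

**Theorem 2.** *For nonempty closed convex sets $C_1,\dots,C_n\subset\mathbb R^2$, the offsets of any two runs of* (2.2) *with the same schedule satisfying* (2.1) *converge.*

*Proof.* Suppose not. Then $D$ contains a circular arc. The nondegenerate faces of the $C_j$ have countably many directions, and the boundary of the recession cone of each $C_j$ contains at most two rays. Choose $d\in D$ parallel to none of these faces and rays. We claim that there are $\eta,M>0$ such that, for all $j$,

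$$(4.4)\qquad \|V_jx-V_jy\|\le M\ell_j(x,y)\quad\text{whenever }\|x-y-d\|\le\eta .$$

Otherwise, for one of the sets $C$, there are $x_m,y_m$ with $x_m-y_m\to d$ and $\|Vx_m-Vy_m\|>m\,\ell(x_m,y_m)$. By (2.4), $\|Vx_m-Vy_m\|<1/m$, so $Px_m-Py_m\to d$.

Pass to a subsequence and, if necessary, interchange the two points and replace $d$ by $-d$. We may then assume that $2\|Vx_m\|>m\,\ell(x_m,y_m)$ and that $e_m=Vx_m/\|Vx_m\|\to e$. As in Lemma 4, $0\le\langle Px_m-Py_m,e_m\rangle<2/m$, so $e\perp d$.

If $\{Px_m\}$ has an accumulation point, then $F(C,e)$ contains a segment parallel to $d$, which is excluded. Otherwise we may assume that $Px_m/\|Px_m\|$ tends to a unit vector $f$ in the recession cone of $C$. Each functional $\langle\cdot,e_m\rangle$ is nonpositive on this cone, and hence so is $\langle\cdot,e\rangle$. On the other hand, $\langle Px_m-c,e_m\rangle\ge0$ for a fixed $c\in C$, which gives $\langle f,e\rangle\ge0$. Hence $f\perp e$ and $f$ lies on the boundary of the cone. Since we are in the plane, $d$ is parallel to $f$, which is also excluded. This proves (4.4).

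Let $0<\delta\le\eta/2$. By (2.5) there is a $p$ for which (4.3) holds and $d_{p-\tau},\dots,d_p$ are within $\delta$ of $d$. As long as $\|d_{i-r_i}-d\|\le\eta$, (4.4) gives
$$\|d_i-d\|\le\alpha_i\|d_{i-1}-d\|+(1-\alpha_i)\|d_{i-r_i}-d\|+M\omega_i\lambda_i .$$
By induction $\|d_i-d\|\le2\delta$ for all $i\ge p$. Thus $d_i\to d$, a contradiction. $\square$

## 5 Three convex sets in four dimensions

**Theorem 3.** *For every $k\ge4$ there are compact convex sets $C_1,C_2,C_3\subset\mathbb R^k$, points $x_0,y_0$, and a sequence $\{j_i\}$ in which any eight consecutive terms include $1$, $2$ and $3$, such that for*
$$x_i=P_{j_i}(x_{i-1}),\qquad y_i=P_{j_i}(y_{i-1})$$
*the sequence $\{x_i-y_i\}$ does not converge.*

*Proof.* It suffices to take $k=4$. Identify $\mathbb R^4$, with its Euclidean norm, with the space of $2\times2$ matrices $X=[b,w]$ with columns $b=(b_1,b_2)$ and $w$. Let $R=\sqrt{1609}$, so that $R^2=40^2+3^2$. Let $B$ be the set of matrices whose largest singular value is at most $R$, and put

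$$(5.1)\qquad\begin{aligned}C_1&=\{X:\ b_1+2(b_2-40)=9\},\\ C_2&=\{X:\ -b_1+2(b_2-40)=9\},\\ C_3&=\{X\in B:\ b_2\le40\}.\end{aligned}$$

The two hyperplanes will be made compact at the end. We shall construct a run whose second column does not converge. Most steps leave $w$ unchanged and only position $b$. An occasional projection onto the curved part of $\partial C_3$ then turns $w$ slightly. Words in the indices are written in the order of application.

*Step 1: positioning the first column.* The projections $P_1$ and $P_2$ leave $w$ unchanged. They replace $b_1$ by

$$(5.2)\qquad \frac{4b_1-2(b_2-40)+9}{5}\qquad\text{and}\qquad\frac{4b_1+2(b_2-40)-9}{5},$$

respectively. Write $X(u,w)=[(u,40),w]$. We have

$$(5.3)\qquad P_3[b,w]=X(b_1,w)\quad\text{if }[b,w]\in C_1\cup C_2,\ \ |b_1|\le2.92,\ \ \|w\|\le\tfrac12 .$$

Indeed, here $b_2>40$, so $X(b_1,w)$ is the projection onto the halfspace $b_2\le40$. It belongs to $B$ because its squared Euclidean norm is at most $1600+2.92^2+\frac14<R^2$.

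Call $X(u,w)$ *standard* if $|u|\le\frac75$ and $0<\|w\|\le\frac12$. For such $u$ we have $|4u\pm9|/5\le2.92$. By (5.2) and (5.3), the words $(2,3,1,3)$ and $(1,3,2,3)$ take a standard matrix $X(u,w)$ to the standard matrices $X(g_+(u),w)$ and $X(g_-(u),w)$, where
$$g_\pm(u)=\frac{16u\pm9}{25}.$$

The intervals $g_+([-1,1])$ and $g_-([-1,1])$ cover $[-1,1]$. So every $t\in[-1,1]$ is the image of a point of $[-1,1]$ under some composition of $N$ such maps. That composition takes $u$ to within $\frac{12}5(\frac{16}{25})^N$ of $t$. Thus the two words can bring $u$ into any prescribed open subinterval of $[0,1]$ without changing $w$.

*Step 2: turning the second column.* Apply the word $(1,3,1,3,2,3)$ to a standard matrix $X(u,w)$ with $0\le u\le1$. The first three projections give $X=[b,w]$, where
$$b_1=\frac{16u+81}{25}\in[3.24,\,3.88],\qquad b_2=40+\frac{9-b_1}{2}\in[42.56,\,42.88].$$
The polar angle $\varphi(u)$ of $b$ is a continuous, strictly decreasing function of $u$. Let $J=\varphi([0,1])$. Write the polar angle of $w$ as $\psi+\pi/2$, and put $\delta=\varphi(u)-\psi$.

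We claim that there is a $\delta_0>0$, independent of $u$ and $w$, with the following property. If $0<|\delta|\le\delta_0$, then the word ends at a standard matrix $X(u',w')$, and the angle $\psi'$ belonging to $w'$ satisfies

$$(5.4)\qquad \frac1{20}\le\frac{\psi'-\psi}{\delta}\le2,\qquad(1-2\delta^2)\|w\|\le\|w'\|\le\|w\| .$$

The singular values of $X$ satisfy $\sigma_1\ge\|b\|>42.5>R$ and $\sigma_2\le\|w\|<R$. Let $e$ and $f$ be left and right unit singular vectors for $\sigma_1$. The projection of $X$ onto $B$ is

$$(5.5)\qquad [b',w']=X-(\sigma_1-R)ef^{\mathsf T}=(I-\kappa ee^{\mathsf T})X,\qquad\kappa=1-R/\sigma_1\in(0.054,\,1).$$

This holds because the matrix (5.5) lies in $B$ and maximizes $Z\mapsto e^{\mathsf T}Zf$ over $B$.

Suppose first that $w\perp b$, allowing also $w=0$. Then $b'=Rb/\|b\|$. Since $3b_2\le128.64<129.6\le40b_1$, we get $b_2'<40$. Hence $3<b_1'<3.88$ and $b_2'>39.9$. Therefore

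$$(5.6)\qquad b_2'<40,\qquad 0<u':=\frac{4b_1'+2(b_2'-40)-9}{5}<\frac75 .$$

The matrices $X$ with $0\le u\le1$, $\|w\|\le\frac12$ and $w\perp b$ form a compact set, and the projection onto $B$ is continuous. So (5.6) persists for small $|\delta|$, uniformly in $u$ and $w$. The first inequality in (5.6) shows that (5.5) equals $P_3X$. By the second, together with (5.2) and (5.3), the last two projections of the word lead to $X(u',w')$.

To compute $w'$, use the orthonormal basis with polar angles $\psi$ and $\psi+\pi/2$. In it $b=\|b\|(\cos\delta,\sin\delta)$ and $w=(0,\|w\|)$. The vector $e$ is a leading eigenvector of $bb^{\mathsf T}+ww^{\mathsf T}$. For small $|\delta|$ it is therefore $\pm(\cos\gamma,\sin\gamma)$, where $|\gamma|<\pi/4$ and
$$\tan2\gamma=\frac{\|b\|^2\sin2\delta}{\|b\|^2\cos2\delta-\|w\|^2}.$$
Thus $1\le\gamma/\delta\le2$ for small $|\delta|$. By (5.5),
$$w'=\|w\|\big(-\kappa\sin\gamma\cos\gamma,\ 1-\kappa\sin^2\gamma\big),\qquad\tan(\psi'-\psi)=\frac{\kappa\sin\gamma\cos\gamma}{1-\kappa\sin^2\gamma}.$$
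Since $0.054<\kappa<1$, this gives $\frac1{20}\le(\psi'-\psi)/\gamma\le1$ for small $|\gamma|$. Also $\|w\|\cos\gamma\le\|w'\|\le\|w\|$. These estimates are uniform in $u$ and $w$, and they prove (5.4).

*Step 3: the sequence of indices.* Choose $\psi_-<\psi_+$ in the interior of $J$. Decrease $\delta_0$ so that $\delta_0<\frac12$ and $[\psi_--3\delta_0,\psi_++3\delta_0]$ lies in the interior of $J$. Start from $x_0=X(0,w)$ with $\|w\|=\frac12$ and $\psi=\psi_-$.

At stage $m=1,2,\dots$, use Step 1 to give $\delta$ a prescribed sign, with
$$\frac{\delta_0}{2m}<|\delta|<\frac{\delta_0}{m},$$
and then apply the word of Step 2. Use the positive sign until $\psi>\psi_+$, then the negative sign until $\psi<\psi_-$, and so on.

By (5.4), $\psi$ stays in $[\psi_--2\delta_0,\psi_++2\delta_0]$, so the required values of $\varphi(u)$ are always available. Since $\sum1/m=\infty$, the sign changes infinitely often. Moreover
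$$\|w\|\ge\frac12\prod_{m=1}^\infty\Big(1-\frac{2\delta_0^2}{m^2}\Big)>0$$
throughout. Hence the second column of $x_i$ does not converge.

Let $y_0=0$. The sets (5.1) are invariant under the reflection $[b,w]\mapsto[b,-w]$, so the second column of every $y_i$ is zero. Therefore $\{x_i-y_i\}$ does not converge.

In any concatenation of the three words used, each index occurs among the first five terms, and successive occurrences are at most eight places apart. Every second index is $3$ and $C_3$ is compact, so both runs are bounded. Finally, intersect $C_1$ and $C_2$ with a closed ball containing both runs. This makes the sets compact and leaves the runs unchanged. $\square$

*Remark.* In this example every vector $[0,w]$ with $w\neq0$ is parallel to both hyperplanes. The exceptional directions thus contain a circle, which Lemma 3 excludes in $\mathbb R^3$. That lemma is the only place in the proof of Theorem 1 where the dimension three is used.

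*Remark.* Two sets would not suffice in Theorem 3. Repeating a projection has no effect, so after idle steps are deleted the iteration either stops or alternates. In the second case the strictly nonexpansive operator $P_2P_1$ maps the compact convex set $C_2$ into itself and so has a fixed point. Its iterates converge by [4, Theorem 1]. The offsets then converge along every second step, and hence along all steps by (2.5).

*Remark.* We do not know whether Theorem 1 holds for unbounded runs in $\mathbb R^3$. Our proof uses boundedness both to find the line $L$ and to obtain (4.1).
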